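# Tail Weight as a Computational Resource in High-Dimensional Skew-t Projection Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a skew-t vector with $\nu>4$ degrees of freedom, the shape vector gives the projection of maximal skewness and kurtosis. We ask how many observations are needed to compute this direction when the dimension $p$ is large and the shape vector has at most $s$ nonzero entries. Location, scale and $\nu\in[1,\infty]$ are unknown. We assume that the eigenvalues of the scale matrix lie between fixed positive bounds and that the asymmetry is bounded away from zero. Without limits on computation, the answer for $s\ge2$ is of order $s\log(ep/s)$, whatever the tail weight. A polynomial-time estimator succeeds with $O(n_*\log p)$ observations, where
$$n_*=\min\{\nu s,\ s^3,\ p\sqrt\nu,\ p^{3/2}\}.$$
Polynomials of polylogarithmic degree fail when the sample size is below $n_*$ by a suitable polylogarithmic factor. In this sense heavy tails remove a computational barrier of the skew-normal model. For every fixed non-degenerate scale mixture of skew-normal vectors, one convex program attains squared angular error $O(s\log(ep/s)/n+1/p)$ from $n$ observations, with no moment assumption.

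**Keywords:** projection pursuit; skew-t distribution; sparsity; minimax rate; low-degree polynomials

## 1. Introduction

Gene expression studies record thousands of variables on a few hundred patients, and the measurements tend to be skewed and heavy tailed. Projection pursuit (PP) summarizes such data by a markedly non-normal linear combination [1,2]. Under the skew-normal (SN) model, the shape vector maximizes both skewness and kurtosis [3]. Arevalillo and Navarro [4] proved the same for the skew-t (ST) model with $\nu>4$; skewness under other scale mixtures is treated in [5]. They estimated the direction by a third cumulant method [6] and by maximum likelihood. Both estimators deteriorated badly at $p=10$, and they proposed a sparse high-dimensional version as an open problem.

This paper addresses that problem and identifies the sample size it requires. Tail weight turns out to help. The mixing variable moves the mean of an observation along the skewness direction, and in high dimension it can be read from the distances between observations. The sample therefore carries approximate labels. Their value decreases as $\nu$ grows, which produces the four regimes of $n_*$.

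The closest earlier results are as follows. Bickel, Kur and Nadler [7] describe when Gaussian data have spurious non-Gaussian projections, sparse or dense. Radojičić, Nordhausen and Virta [8] give fixed-dimension asymptotics for skewness-based directions in normal mixtures. Liu et al. [9] use third moments to learn all parameters of a Gaussian truncated to a half-space, a boundary relative of the SN model, from $\tilde O(p^2)$ observations. The orders $p^{3/2}$ and $s^3$ are familiar from spiked tensor models [10–12]. Side information is known to help tensor power iteration [10], and correlated latent variables to speed up gradient descent [13]. The norm of the input also matters in single-index models [14]. To our knowledge, neither a high-dimensional rate for the ST shape direction nor the dependence of its computational threshold on $\nu$ has been obtained before.

Section 2 sets out the model. Section 3 gives the estimators and the theorems, Section 4 describes the resulting regimes, and Section 5 discusses limitations. All proofs are in Appendix A.

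## 2. Background and Motivation

### 2.1. The Skew-Normal and Skew-t Models

Let $Z$ have the SN density $2\phi_p(z;\Omega)\Phi(\eta^\top z)$, and put
$$b=\sqrt{2/\pi},\qquad \delta=\frac{\Omega\eta}{\sqrt{1+\eta^\top\Omega\eta}},\qquad \Gamma=\Omega-b^2\delta\delta^\top .$$
Then $Z=\delta|U|+G$ in distribution, with $U\sim N(0,1)$ and $G\sim N_p(0,\Omega-\delta\delta^\top)$ independent [15]. So $W=Z-b\delta$ is centered and has covariance $\Gamma$. Its cumulant tensor of order $k\ge3$ is $\kappa_k\delta^{\otimes k}$, where $\kappa_k$ is the $k$th cumulant of $|U|$. In particular, $\kappa_3=b(2b^2-1)>0$.

We observe $n$ independent copies of the scale mixture
$$X=\xi+SZ,$$
where $S>0$ is independent of $Z$. Unless stated otherwise the model is ST, that is, $S=V^{-1/2}$ with $V\sim\chi^2_\nu/\nu$ and $\nu\in[1,\infty]$. The value $\nu=\infty$ means $S=1$.

Fix $K\ge2$. For $1\le s\le p$, the parameter class is
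$$\Theta=\{(\xi,\Omega,\eta):\ K^{-1}I\preceq\Omega\preceq KI,\ \ \eta^\top\Omega\eta\ge1,\ \ \eta\text{ has at most }s\text{ nonzero entries}\}.$$
No sparsity is imposed on $\xi$, $\Omega$, $\Omega^{-1}$ or $\delta$, and $s=p$ is allowed. The loss $L(v,\eta)$ is the squared sine of the angle between $v$ and $\eta$, with $L(0,\eta)=1$. We write
$$\Delta=s\log(ep/s),\qquad \bar\nu=\min(\nu,p),\qquad n_*=\min\{\nu s,\ s^3,\ p\sqrt{\bar\nu}\}.$$
The Euclidean norm is $|x|$, and $|x|_{(s)}$ is the Euclidean norm of the $s$ largest entries of $x$ in absolute value. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $K$ unless stated otherwise.

### 2.2. Motivating Example

For an $s$-sparse unit vector $u$, take
$$\xi=-bu,\qquad \Omega=I+b^2uu^\top,\qquad \eta=\frac{u}{b\sqrt{1+b^2}}.\tag{1}$$
This parameter belongs to $\Theta$ and has $\delta=u$ and $\Gamma=I$. Moreover,
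$$X/S=W+b(1-\sqrt V)\,u.\tag{2}$$
If $\nu=\infty$, the data have mean zero and covariance $I$, so $u$ first appears in the third moments. If $\nu<\infty$, it also appears in the conditional mean given $S$, with a coefficient of order $\nu^{-1/2}$. Since $|X|^2/p$ is close to $S^2$ for large $p$, this first-order signal should be accessible. The next section makes this precise.

## 3. Projection Pursuit in High Dimension

### 3.1. Self-Normalized Third Moments

Group the sample into disjoint triples. For a triple $(X_1,X_2,X_3)$ define
$$R^2=\frac1p\sum_{i<j}|X_i-X_j|^2,\qquad N=\max(R,6\sqrt K),$$
$$A=\frac{X_1-X_2}{N},\qquad B=\frac{X_1+X_2-2X_3}{N},\qquad T(M)=(A^\top MB)\,A,$$
where $M$ is a symmetric matrix. The differences remove $\xi$, and the divisor removes the need for moments. The vector $T(I/p)$ is a self-normalized relative of the skewness vector of Móri, Rohatgi and Székely [16].

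We write "mean" for an average over triples. We write "med" for the coordinatewise median of the averages over $2\lceil\log(ep/s)\rceil+3$ equal groups of triples; see [17] for this device. Leftover observations are discarded.

Let $\hat\Sigma=\operatorname{mean}AA^\top$. Given an estimate $g$ of a multiple of $\delta$, define
$$\hat\eta(g)\in\arg\min_\beta\Big\{|\hat\Sigma\beta-g|_{(s)}+\frac{\vartheta}{\sqrt s}|\beta|_1\Big\},\tag{3}$$
where $\vartheta$ is a sufficiently small constant. This convex program is a variant of the direct sparse discriminant of Cai and Liu [18].

### 3.2. Estimation from Distances

**Method A.** *Compute $\hat\eta_A=\hat\eta(g)$ with $g=\operatorname{med}T(I/p)$.*

The method amounts to a sparse regression of $A^\top B$ on $A$. The response $A^\top B$ equals $(|X_1-X_3|^2-|X_2-X_3|^2)/N^2$.

**Theorem 1.** *Let $p\ge C$ and $n\ge C\Delta$.*

*(a) For every $\nu\in[1,\infty]$ and every parameter in $\Theta$, with probability at least $0.9$,*
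$$L(\hat\eta_A,\eta)\le C\Big(\frac{\bar\nu\Delta}{n}+\frac1p\Big).$$

*(b) Let $S$ instead have any fixed non-degenerate law on $(0,\infty)$, and let $C$ and $\vartheta$ depend on that law as well as on $K$. For every parameter in $\Theta$, with probability at least $0.9$, $L(\hat\eta_A,\eta)\le C(\Delta/n+1/p)$.*

**Proof.** Deferred to Appendix A.2. □

### 3.3. Estimation for All Tail Weights

For large $\nu$ the distances are weak labels, but they can still start a search for a skewed projection. Let $H(g)$ keep the $s$ largest entries of $g$ in absolute value, set the others to zero, and normalize the result. The normalization of a zero vector is an arbitrary unit vector.

**Method B.** *Divide the triples into three equal folds, one for each step.*

1. *Form a list $\mathcal C$ of $p+2$ unit vectors:*
   - *$H(\operatorname{med}T(I/p))$;*
   - *$H(\operatorname{med}T(e_je_j^\top))$ for the coordinate vectors $e_1,\dots,e_p$;*
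   - *$v_\ell$, where $\ell=\lceil\log_2\log_2p\rceil$, $v_0\propto\operatorname{mean}T(I/p)$ and $v_{t+1}\propto\operatorname{mean}T(v_tv_t^\top)$. These $\ell+1$ means use disjoint equal parts of the fold.*
2. *For each $v\in\mathcal C$, compute the median of the averages of $v^\top T(vv^\top)$ over $2\lceil\log_2(10|\mathcal C|)\rceil+1$ equal groups. Keep the $v$ for which this is largest in absolute value.*
3. *With $\Lambda$ a sufficiently large constant, return $\hat\eta_B=\hat\eta(g)$, where*
$$g=\operatorname{med}T(vv^\top)+\Lambda\operatorname{med}T(I/p)-2\hat\tau\operatorname{med}(AA^\top v),\qquad \hat\tau=\frac{\operatorname{mean}v^\top T(I/p)}{\operatorname{mean}|A|^2/p}.$$

Starting a power iteration from the trace of a third-order tensor is an idea from [11]. The last term of $g$ cancels a bias caused by the tails. The method uses $s$ and $K$, but not $\nu$. It costs $O(np^2)$ operations and one convex program.

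**Theorem 2.** *Let $p\ge C$, $\nu\in[1,\infty]$ and $n\ge Cn_*\log p$. For every parameter in $\Theta$, with probability at least $0.9$,*
$$L(\hat\eta_B,\eta)\le C\Big(\frac\Delta n+\frac1{p\bar\nu}\Big).\tag{4}$$

**Proof.** Deferred to Appendix A.3. □

The benchmark without limits on computation is the following.

**Theorem 3.** *Let $p\ge C$ and $\nu\in[1,\infty]$.*

*(a) In Method B, replace $\mathcal C$ by the union of minimal $1/2$-nets of the unit spheres on all supports of size $s$. If $n\ge C\Delta$, then (4) holds with probability at least $0.9$ for every parameter in $\Theta$.*

*(b) If $s\ge2$, every estimator $\hat\eta$ satisfies*
$$\sup_\Theta P\{L(\hat\eta,\eta)\ge c\min(1,\Delta/n)\}\ge1/2 .$$
*Part (b) holds for any mixing law, even when that law is known.*

**Proof.** Deferred to Appendix A.4. □

Thus, for $s\ge2$, the minimax rate is $\Delta/n$ throughout $C\Delta\le n\le p\bar\nu\Delta$, uniformly in $\nu$. For a fixed non-degenerate mixing law, Method A is rate optimal throughout $C\Delta\le n\le p\Delta$.

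### 3.4. Computational Issues

The estimator of Theorem 3(a) uses exhaustive search. To show that $n_*$ is more than a feature of Method B, we use the low-degree framework of Schramm and Wein [19].

Take $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. Independently in each block, choose one coordinate uniformly and give it the value $\pm s^{-1/2}$ with a fair sign. Set all other coordinates to zero. This defines a random unit vector $u$. Given $u$, draw the sample from the ST model (1).

Polynomials of heavy-tailed data need not be integrable, so we strengthen the estimator by revealing the mixing variables to it.

**Theorem 4.** *Let $n,D\ge1$, $1\le s\le p$ and $\nu\in[1,\infty]$. Let each coordinate of $f\in\mathbb R^p$ be a polynomial of degree at most $D$ in the entries of $X_1,\dots,X_n$, with coefficients that are arbitrary measurable functions of $S_1,\dots,S_n$. Then, with an absolute constant $C$,*
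$$E|f-u|^2\ge1-CD^7(n/n_*)^{1/3}.$$

**Proof.** Deferred to Appendix A.5. □

The estimator $f=0$ has risk one. Hence degree $D$ gives no asymptotic improvement on it when $n=o(n_*/D^{21})$. If $n\le n_*p^{-\epsilon}$ for a fixed $\epsilon>0$, this covers all degrees up to $p^{\epsilon/22}$. Theorem 4 is an unconditional statement about polynomials. For arbitrary polynomial-time algorithms it is evidence of hardness, not a proof.

## 4. Application to Sparse and Dense Regimes

Table 1 lists the four regimes given by Theorems 2 and 4.

**Table 1.** The threshold $n_*$ and the candidate of Method B that attains it.

| Range | $n_*$ | Candidate |
|---|---|---|
| $\nu\le\min\{s^2,(p/s)^2\}$ | $\nu s$ | distances, thresholded |
| $s\le\sqrt p$, $\ \nu\ge s^2$ | $s^3$ | one coordinate, thresholded |
| $s\ge\sqrt p$, $\ (p/s)^2\le\nu\le p$ | $p\sqrt\nu$ | power iteration |
| $s\ge\sqrt p$, $\ \nu\ge p$ | $p^{3/2}$ | power iteration |

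For $s\le\sqrt p$ the threshold is $s\min(\nu,s^2)$. Up to logarithms, a fixed finite $\nu$ therefore lowers the cost from $s^3$ observations to $s$.

Without sparsity the threshold is $p\sqrt{\min(\nu,p)}$. For $1\ll\nu\ll p$, this is smaller than both the $p\nu$ of Theorem 1 and the $p^{3/2}$ of the SN model. The distances give only a vanishing correlation with the shape direction, and the skewness then amplifies it.

## 5. Concluding Remarks

On the class $\Theta$, tail weight does not change the order of the sample size at which the shape direction becomes estimable. It does govern the computational threshold, in the sense of Theorems 2 and 4. Among fixed mixing laws, only the degenerate ones, which give the SN model, can show a gap between the two.

The results have limitations. They assume bounded eigenvalues and asymmetry bounded away from zero, so strong factor structure and nearly symmetric data are not covered. The upper bounds contain a bias term that vanishes with $p$ rather than with $n$. The constants have not been optimized, and no numerical study is reported. It would be of interest to remove these restrictions, and to obtain the threshold $n_*$ by reduction from a standard hardness conjecture.

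## Appendix A

Put $\sigma=\bar\nu^{-1/2}$ and $\varepsilon=\sqrt{\Delta/n}+\sigma p^{-1/2}$. Then $p^{-1/2}\le\sigma\le1$ and $\sigma^2\asymp1/\nu+1/p$. The $L^q$ norm of a random variable is $\|\cdot\|_q$. Standard concentration and covering bounds are taken from [20].

We have $\delta\delta^\top\preceq\Omega$ and $|\delta|_{(s)}\ge\delta^\top\eta/|\eta|$. It follows that, on $\Theta$,
$$\frac{1-b^2}{K}I\preceq\Gamma\preceq KI,\qquad (2K)^{-1/2}\le|\delta|_{(s)}\le|\delta|\le K^{1/2}.\tag{A1}$$

### Appendix A.1. Auxiliary Results

**Lemma A1.** *There are a constant $a_0>0$ and scalars $a,h,w_1,w_2$, depending on the distribution, with*
$$a_0-C/\nu\le a\le C,\qquad h\asymp1/\nu,\qquad w_1\asymp1,\qquad 0\le w_2\le C/\nu,$$
*for which the following holds. Put*
$$\Sigma_0=w_1\Gamma+w_2\delta\delta^\top,\qquad t(M)=\{a\,\delta^\top M\delta+h\operatorname{tr}(M\Gamma)\}\delta+2h\Gamma M\delta .$$
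*Let either $M=I/p$ and $\sigma_M=\sigma$, or $M=vv^\top$ with $|v|=1$ and $\sigma_M=1$. For every unit vector $x$:*

*(i) $x^\top A$ has sub-Gaussian norm at most $C$, and $\|x^\top T(M)\|_2\le C\sigma_M$;*

*(ii) $|ET(M)-t(M)|\le C\sigma_M\sigma p^{-1/2}$ and $\|EAA^\top-\Sigma_0\|_{\rm op}\le C\sigma p^{-1/2}$.*

**Proof.** *The mixing variables.* Let $S_*=\max(S_1,S_2,S_3)$ and $J=|S_1-S_2|/\max(S_1,S_2)$. The Chernoff bound gives
$$P(|V-1|>y)\le2e^{-c\nu\min(y,y^2)}.\tag{A2}$$
Also $J\le|V_1-V_2|/\max(V_1,V_2)\le1$. Hence $P(S_*>2)\le Ce^{-c\nu}$ and $\|J\|_q\le C_q\nu^{-1/2}$.

With probability at least $c$, all three $S_i$ lie in $[1/2,2]$ and $|S_1-S_2|\ge c\nu^{-1/2}$. For large $\nu$ this follows from the central limit theorem. For bounded $\nu$ it follows from continuity and positivity of the gamma density.

*An ideal normalization.* Define
$$R_0^2=2(S_1^2+S_2^2+S_3^2)\operatorname{tr}\Gamma/p,\qquad N_0=\max(R_0,6\sqrt K).$$
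By (A1), $N_0\asymp1+S_*$. Let $A_0,B_0,T_0$ be defined with $N_0$ in place of $N$, so that
$$N_0A_0=b(S_1-S_2)\delta+S_1W_1-S_2W_2,$$
$$N_0B_0=b(S_1+S_2-2S_3)\delta+S_1W_1+S_2W_2-2S_3W_3 .$$
Given the $S_i$, the expectation of $N_0^3A_{0i}A_{0j}B_{0k}$ is
$$\begin{aligned}&\{\kappa_3(S_1^3+S_2^3)+b^3(S_1-S_2)^2(S_1+S_2-2S_3)\}\,\delta_i\delta_j\delta_k\\&\quad+b(S_1+S_2-2S_3)(S_1^2+S_2^2)\,\Gamma_{ij}\delta_k+b(S_1-S_2)^2(S_1+S_2)(\delta_i\Gamma_{jk}+\delta_j\Gamma_{ik}).\end{aligned}$$
The two polynomials in the second line have the same average over permutations of $(S_1,S_2,S_3)$, and $N_0$ is symmetric. Therefore $ET_0(M)=t(M)$ and $EA_0A_0^\top=\Sigma_0$, where $a$ is the expectation of the expression in braces divided by $N_0^3$, and
$$h=bE\frac{(S_1-S_2)^2(S_1+S_2)}{N_0^3},\qquad w_1=E\frac{S_1^2+S_2^2}{N_0^2},\qquad w_2=b^2E\frac{(S_1-S_2)^2}{N_0^2}.$$
Each term containing $(S_1-S_2)^2$ has absolute expectation at most $CEJ^2\le C/\nu$. The other terms are bounded. The event of probability $c$ above gives the stated lower bounds.

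*Comparison of the normalizations.* Put
$$\zeta=\frac2p\Big(\sum_i\big||Z_i|^2-\operatorname{tr}\Gamma\big|+\sum_{i<j}|Z_i^\top Z_j|\Big),\qquad \mathcal E=\{\zeta\le\operatorname{tr}\Gamma/p\}.$$
Write $Z_i=G_i+\delta|U_i|$. The terms involving $U_i$ have bounded sub-exponential norm, and the Hanson–Wright inequality controls the Gaussian terms. Thus $\|\zeta\|_q\le C_qp^{-1/2}$ and $P(\mathcal E^c)\le Ce^{-cp}$.

Expanding the squared distances gives
$$|R^2-R_0^2|\le S_*^2\zeta,\qquad |A_0^\top B_0|/p\le C(J+\zeta).$$
Also $|x^\top A_0|+|x^\top B_0|\le C\sum_i|x^\top Z_i|$. By Hölder's inequality, (i) holds for $A_0$ and $T_0$.

On $\mathcal E$ we have $|R^2-R_0^2|\le R_0^2/2$, so $N\asymp N_0$. If in addition $S_*\le2$, then $N=N_0=6\sqrt K$. Hence, on $\mathcal E$,
$$|(N_0/N)^k-1|\le C\zeta\,\mathbf 1\{S_*>2\},\qquad k=2,3.$$
Off $\mathcal E$ we use the deterministic bounds $|A|,|B|\le2\sqrt p$. Since $\sqrt p\,e^{-cp/q}\le C\sqrt q$, statement (i) passes to $A$ and $T$.

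Finally, $\zeta$ is independent of $S_*$, so the Cauchy–Schwarz inequality gives
$$|E\,x^\top(T(M)-T_0(M))|\le C\sigma_Mp^{-1/2}e^{-c\nu}+Ce^{-cp}\le C\sigma_M\sigma p^{-1/2}.$$
The same argument applied to $(x^\top A)^2$ completes (ii). □

**Lemma A2.** *Consider $m\ge C\Delta$ independent copies of a vector $Y\in\mathbb R^p$ whose coordinates have variance at most $\tau^2$. With probability at least $0.99$, $|\operatorname{med}Y-EY|_{(s)}\le C\tau\sqrt{\Delta/m}$.*

**Proof.** Let $z_j$ be the error of the median of $k$ group averages in coordinate $j$. The median exceeds an error bound only if at least half of the averages do. Chebyshev's inequality therefore gives
$$P\big(|z_j|>y\tau\sqrt{2k/m}\big)\le(2/y)^k.\tag{A3}$$
Here $k=2r+1$ with $r=\lceil\log(ep/s)\rceil+1\ge2$. Integrating (A3) gives $\|z_j\|_r\le C\tau\sqrt{k/m}$. By Hölder's inequality, $|z|_{(s)}\le s^{1/2-1/r}(\sum_j|z_j|^r)^{1/r}$. Since $(p/s)^{1/r}\le e$, we obtain $E|z|_{(s)}\le C\tau\sqrt{sk/m}$. Markov's inequality finishes the proof. □

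**Lemma A3.** *Let $p\ge C$ and $n\ge C\Delta$, and let $\hat\Sigma$ use at least $n/10$ triples. With probability at least $0.99$, simultaneously for all $g\in\mathbb R^p$ and $\gamma>0$,*
$$L(\hat\eta(g),\eta)^{1/2}\le C\big(\varepsilon+|g-\gamma\delta|_{(s)}/\gamma\big).$$

**Proof.** Apply Lemma A1, Bernstein's inequality and a union bound over nets of size $e^{C\Delta}$. With probability at least $0.99$, $|x^\top(\hat\Sigma-\Sigma_0)y|\le C\varepsilon$ for all $s$-sparse unit vectors $x,y$.

Sort the entries of a vector $z$ by size and cut them into groups of $s$. This writes $z$ as a sum of $s$-sparse vectors whose norms add to at most $|z|_*:=|z|+|z|_1/\sqrt s$. Hence, for all $x$ and $z$,
$$|x^\top z|\le|x|_{(s)}|z|_*,\qquad |(\hat\Sigma-\Sigma_0)z|_{(s)}\le C\varepsilon|z|_* .$$

The eigenvalues of $\Sigma_0$ are of order one, and $\Sigma_0\eta$ is a multiple of $\delta$. So $\beta=\gamma\Sigma_0^{-1}\delta$ is a multiple of $\eta$ with $|\beta|\asymp\gamma$, and
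$$\lambda:=|\hat\Sigma\beta-g|_{(s)}\le C\varepsilon\gamma+|g-\gamma\delta|_{(s)}.$$
Let $z=\hat\eta(g)-\beta$ and let $F$ be the support of $\eta$. Minimality in (3) gives
$$|\hat\Sigma\hat\eta(g)-g|_{(s)}+\vartheta|z_{F^c}|_1/\sqrt s\le\lambda+\vartheta|z|.$$
Suppose that $|z|>\lambda/\vartheta$. Then $|z|_*\le4|z|$ and $|\hat\Sigma z|_{(s)}\le3\vartheta|z|$, so
$$c|z|^2\le z^\top\Sigma_0z\le4(3\vartheta+4C\varepsilon)|z|^2 .$$
This is impossible when $\vartheta$ and $\varepsilon$ are small. Thus $|z|\le\lambda/\vartheta$, and the claim follows from $L^{1/2}\le|z|/|\beta|$. □

### Appendix A.2. Proof of Theorem 1

Let $\gamma_0=(a|\delta|^2+h\operatorname{tr}\Gamma)/p$. By Lemma A1, $\gamma_0\ge c/p+c/\nu-C/(\nu p)$. For large $p$, the same lemma then gives
$$\gamma_0\asymp\sigma^2,\qquad |ET(I/p)-\gamma_0\delta|\le C\sigma^2p^{-1/2}.\tag{A4}$$
By Lemma A2, with probability at least $0.99$,
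$$|\operatorname{med}T(I/p)-\gamma_0\delta|_{(s)}\le C\gamma_0\big(\sqrt{\bar\nu\Delta/n}+p^{-1/2}\big).\tag{A5}$$
Lemma A3 now proves (a).

For (b), repeat the proof of Lemma A1 using only $J\le1$ and $P(S_*>2)\le1$. Statements (i) and (ii) hold with $\sigma=1$, and $|a|,h,w_1,w_2\le C$. We have $N_0\asymp1+S_*$ uniformly on $\Theta$, and $P(S_1\ne S_2)>0$. So $h$ and $w_1$ are bounded below by constants depending only on $K$ and the mixing law. Hence $\gamma_0\asymp1$ for large $p$, and the argument for (a) applies with $\bar\nu$ replaced by one. □

### Appendix A.3. Proof of Theorem 2

Write the hypothesis as $n\ge C_0n_*\log p$, with $C_0$ large. Since $n_*\ge s$, it implies $n\ge C_0\Delta/2$. We analyze the steps in reverse order, conditioning each time on the earlier folds.

*Step 3.* Put $\rho=\delta^\top v$. We have
$$v^\top t(I/p)=h\rho\operatorname{tr}\Gamma/p+O(1/p),\qquad \operatorname{tr}\Sigma_0/p=w_1\operatorname{tr}\Gamma/p+O(1/p),$$
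and $1/p\le\varepsilon$. Lemma A1 and Chebyshev's inequality give $\hat\tau=h\rho/w_1+O(\varepsilon)$ with probability at least $0.99$.

By Lemmas A1 and A2, with probability at least $0.97$, the three medians in $g$ lie within $C\varepsilon$, in the norm $|\cdot|_{(s)}$, of
$$(a\rho^2+hv^\top\Gamma v)\delta+2h\rho\,\Gamma v,\qquad \gamma_0\delta,\qquad w_1\Gamma v+w_2\rho\,\delta,$$
respectively. The multiples of $\Gamma v$ cancel in $g$. Thus $|g-\gamma\delta|_{(s)}\le C\varepsilon$, where
$$\gamma=a\rho^2+hv^\top\Gamma v+\Lambda\gamma_0-2hw_2\rho^2/w_1\ \ge\ a_0\rho^2+(c\Lambda-C)/\nu .$$
Choose $\Lambda$ so that $\gamma\ge a_0\rho^2+1/\nu$. Lemma A3 then gives (4) if $\nu$ is bounded by a constant or if $|\rho|\ge c$.

It remains to prove that $|\rho|\ge c$ with probability at least $0.98$ when $\nu>\nu_1$. Here $\nu_1$ is a large constant, chosen in particular so that $a\ge a_0/2$.

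*Step 2.* For a unit vector $v$ with $\rho=\delta^\top v$, we have $v^\top t(vv^\top)=\rho(a\rho^2+3hv^\top\Gamma v)$. Hence
$$a_0|\rho|^3/2\le|v^\top t(vv^\top)|\le C|\rho|.$$
Apply Lemma A1 and (A3) with $y=4$. With probability at least $0.99$, all these scores are estimated with error at most $C\sqrt{\log(10|\mathcal C|)/n}+Cp^{-1/2}$. Suppose that $n\ge C\log|\mathcal C|$, that $p$ is large, and that some candidate has $|\rho|\ge c$. Then the selected candidate has $|\rho|\ge c'$ for another constant $c'>0$.

*Step 1.* We show that such a candidate exists with probability at least $0.99$. Two facts are used. First, $H(g)$ is an $s$-sparse unit vector with $g^\top H(g)=|g|_{(s)}$. So, by (A1), for $\gamma>0$,
$$|g-\gamma\delta|_{(s)}\le\gamma|\delta|_{(s)}/4\quad\Longrightarrow\quad\delta^\top H(g)\ge|\delta|_{(s)}/2\ge c.\tag{A6}$$
Second, Lemma A1 and the inequality $2|\rho|/\nu\le\nu^{-1/2}(\rho^2+1/\nu)$ give
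$$|ET(vv^\top)-\gamma_v\delta|\le C\gamma_v\nu^{-1/2}+C\sigma p^{-1/2},\qquad \gamma_v:=a\rho^2+hv^\top\Gamma v\asymp\rho^2+1/\nu.\tag{A7}$$

*Case $n_*=\nu s$.* For large $C_0$ and $p$, (A5) and (A6) show that the first candidate succeeds.

*Case $n_*=s^3$.* Here $\nu\ge s^2$ and $p\ge s^2$, so $\sigma\le1/s$. By (A1), some $j$ has $\delta_j^2\ge1/(2Ks)$, and then $\gamma_{e_j}\ge c/s$. Lemma A2 and (A7) give
$$|\operatorname{med}T(e_je_j^\top)-\gamma_{e_j}\delta|_{(s)}\le C\gamma_{e_j}\big(C_0^{-1/2}+\nu_1^{-1/2}+p^{-1/2}\big).$$
So (A6) applies to this candidate.

*Case $n_*=p/\sigma$.* Each mean in the iteration uses $m\ge cn/\ell$ fresh triples. Let $z$ be its deviation from its conditional expectation. By Lemma A1,
$$E|z|^2\le C\sigma_M^2p/m,\qquad E(\delta^\top z)^2\le C\sigma_M^2/m.$$
Use Markov's inequality, a union bound over the $\ell+1$ means, and $\ell^2\le C\log p$. With probability at least $0.99$, every mean satisfies
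$$|z|\le\sigma_M\omega,\qquad|\delta^\top z|\le\sigma_M\omega p^{-1/2},\qquad\text{where }\omega=\omega_0\sqrt\sigma .$$
The constant $\omega_0\le1$ can be made arbitrarily small by increasing $C_0$.

Put $\rho_t=|\delta^\top v_t|$. By (A4) and $p^{-1/2}\le\sigma$, the initial mean has inner product at least $c\sigma^2$ with $\delta$. Its norm is at most $C\sigma^2+\sigma\omega\le C\sigma^{3/2}$. Hence $\rho_0\ge c_*\sqrt\sigma$ for a constant $c_*\le1$.

Suppose that $\rho_t\ge c_*\sqrt\sigma$, so that $\gamma_{v_t}\ge cc_*^2\sigma$. For large $\nu_1$ and $p$ and small $\omega_0$, both the bias in (A7) and $\omega p^{-1/2}\le\omega_0\sigma$ are small multiples of $\gamma_{v_t}$. The next mean then has inner product at least $\gamma_{v_t}|\delta|^2/2$ with $\delta$, and norm at most $2\gamma_{v_t}|\delta|+\omega$. Therefore
$$\rho_{t+1}\ge c\min(1,\rho_t^2/\omega).$$
This $c$ depends on neither $c_*$ nor $\omega_0$, so we may take $c_*\le c$ from the start.

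Set $x_t=c_*\rho_t/\omega$ and require $\omega_0\le c_*^2/2$. Then $x_0\ge c_*^2/\omega_0\ge2$. As long as $x_t\ge c_*^2/\omega_0$, we have
$$x_{t+1}\ge\min(c_*^2/\omega,\ x_t^2),$$
and this preserves the condition. By induction, $x_t\ge\min(c_*^2/\omega,2^{2^t})$. For large $p$ we have $2^{2^\ell}\ge p\ge c_*^2/\omega$, and so $\rho_\ell\ge c_*$.

The failure probabilities of the three steps add to less than $0.1$. □

### Appendix A.4. Proof of Theorem 3

(a) The list has at most $\binom ps5^s\le e^{3\Delta}$ elements. It contains a vector within $1/2$ of $H(\delta)$ on the same $s$ coordinates, and this vector has $\delta^\top v\ge|\delta|_{(s)}/2$. The analysis of Steps 2 and 3 above then needs only $n\ge C\Delta$.

(b) We use the usual packing argument for sparse directions; see [21]. Take $\xi=0$, $\Omega=I$ and $|\eta|=1$. Then $E_\eta ZZ^\top=I$, and by symmetry
$$E_\eta\{(\log\Phi)'(\eta^\top Z)\,Z\}=2\int z\,\phi_p(z;I)\phi(\eta^\top z)\,dz=0 .$$
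Since $(\log\Phi)''\ge-1$, the Kullback–Leibler divergence between the laws of $Z$ under $\eta$ and $\tilde\eta$ is at most $|\eta-\tilde\eta|^2/2$. Multiplication by an independent $S$ cannot increase it.

The sparse Varshamov–Gilbert bound gives at least $e^{c\Delta}$ unit vectors $w\in\mathbb R^{p-1}$, each $(s-1)$-sparse, at mutual distances at least $c$. For $r\le1/2$ put $\eta_w=(\sqrt{1-r^2},\,rw)$. The lines through these vectors are $cr$-separated in the metric $L^{1/2}$. The corresponding samples have pairwise divergence at most $2nr^2$. Fano's inequality with $r^2=c\min(1,\Delta/n)$ proves the claim, because $\Delta\ge\log p$ is large. □

### Appendix A.5. Proof of Theorem 4

We use the following result ([19], Theorem 2.2, Fact 1.1 and Section 2.5). Let $Y=\Xi+G'$, where $G'$ is standard Gaussian and independent of $(\chi,\Xi)$, with $\chi$ a scalar and all moments finite. Every polynomial $f$ of degree at most $D$ satisfies
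$$E(f(Y)-\chi)^2\ge E\chi^2-\sum_{d=0}^D\frac1{d!}\sum_{k_1,\dots,k_d}\operatorname{cum}(\chi,\Xi_{k_1},\dots,\Xi_{k_d})^2,\tag{A8}$$
where cum denotes the joint cumulant. In [19], $\chi$ is a function of $\Xi$. The form above follows on replacing $\chi$ by $E(\chi\mid\Xi)$. By independence, $\Xi$ may be replaced by $Y$ inside the cumulants.

Put $x=n/n_*$, $q=\lfloor p/s\rfloor$ and $p'=sq\ge p/2$. We may assume $x\le1$.

*Reduction to cumulants.* Condition on $S_1,\dots,S_n$. By (2),
$$Y_i:=X_i/S_i=W_i+\mu_iu,\qquad \mu_i=b(1-\sqrt{V_i}),$$
and $f$ is a polynomial of degree at most $D$ in $Y$. Given $u$, the Gaussian part of $W_i$ has covariance
$$I-(1-b^2)uu^\top=b^2I+(1-b^2)(I-uu^\top).$$
So $Y/b$ contains an independent standard Gaussian summand, and (A8) applies with $\chi=u_{j_0}$. Sum over $j_0$, use $Eu=0$, and average over the $S_i$. This gives
$$1-E|f-u|^2\le\sum_{d=1}^D\frac{b^{-2d}}{d!}\,E\sum_{\mathbf i,\mathbf j}\operatorname{cum}(u_{j_0},Y_{i_1j_1},\dots,Y_{i_dj_d})^2,\tag{A9}$$
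where $\mathbf i=(i_1,\dots,i_d)$, $\mathbf j=(j_0,\dots,j_d)$, and the cumulants are conditional on the $S_i$.

Given $u$ as well, the $Y_i$ are independent, with mean $\mu_iu$, covariance $I$ and higher cumulants $\kappa_ku^{\otimes k}$. We apply the law of total cumulance [22], a device also used for low-degree bounds in [23]. The conditional covariance is constant, so it contributes nothing. Hence
$$\operatorname{cum}(u_{j_0},Y_{i_1j_1},\dots,Y_{i_dj_d})=\sum_\pi c_\pi(\mathbf i)\,k_\pi(\mathbf j),\qquad k_\pi(\mathbf j)=\operatorname{cum}\Big(u_{j_0},\Big(\prod_{l\in P}u_{j_l}\Big)_{P\in\pi}\Big).\tag{A10}$$
The sum runs over partitions $\pi$ of $\{1,\dots,d\}$ with no part of size two. The coefficient $c_\pi(\mathbf i)$ is zero unless $\mathbf i$ is constant on each part. In that case it has a factor $\mu_{i_l}$ for each singleton $\{l\}$ and a factor $\kappa_{|P|}$ for each larger part $P$.

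Fix $\pi$, with $r_1$ singletons and $r_3$ larger parts, and put $r=r_1+r_3$.

*The sum over observations.* If $|1-\sqrt V|>y$, then $|V-1|>\max(y,y^2)$. So (A2) gives $E\mu_i^{2k}\le(Ck/\nu)^k$. The cumulant generating function of $|U|$ is analytic near zero, so $|\kappa_k|\le(Ck)^k$. By Jensen's inequality,
$$E\sum_{\mathbf i}c_\pi(\mathbf i)^2=E\Big(\sum_i\mu_i^2\Big)^{r_1}n^{r_3}\prod_{|P|\ge3}\kappa_{|P|}^2\le(Cd)^{2d}(n/\nu)^{r_1}n^{r_3}.\tag{A11}$$

*The sum over coordinates.* Suppose that $k_\pi(\mathbf j)\ne0$, and that $\mathbf j$ contains $m'$ distinct coordinates lying in $m$ blocks. By sign symmetry, each of these blocks is visited an even number of times.

Form a bipartite multigraph on the $r+1$ arguments of $k_\pi$ and the $m$ blocks, with one edge for each of the $d+1$ indices. It is connected, since otherwise the arguments would split into two independent families and the cumulant would vanish. These two facts give
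$$m\le(d+1)/2,\qquad m\le d+1-r.\tag{A12}$$

Each product of moments in the moment expansion of $k_\pi(\mathbf j)$ is at most $s^{-(d+1)/2}q^{-m'}$ in absolute value. The absolute values of the coefficients add to at most $(d+1)^{d+1}$.

There are at most $(d+1)^{2(d+1)}$ patterns of coincidences among the coordinates and blocks of $\mathbf j$. Each pattern is realized by at most $s^mq^{m'}$ lists. Since $m'\ge m$,
$$\sum_{\mathbf j}k_\pi(\mathbf j)^2\le(d+1)^{4(d+1)}Q_\pi,\qquad Q_\pi=\max_m\ s^{-(d+1)}(s/q)^m,\tag{A13}$$
where the maximum is over the $m\ge1$ that satisfy (A12).

*The threshold.* We claim that
$$(n/\nu)^{r_1}n^{r_3}Q_\pi\le(2x^{1/3})^d.\tag{A14}$$

Suppose first that $s\le q$. Then $Q_\pi\le s^{-d}$, and the resulting bound factors over the parts of $\pi$. A singleton contributes $n/(\nu s)\le x$. A part of size $k\ge3$ contributes $ns^{-k}\le(n/s^3)^{k/3}\le x^{k/3}$. This proves (A14) in this case.

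Suppose next that $s>q$. For every $y\in[q,\sqrt{p'}]$,
$$Q_\pi\le y^{-(d+1)}(y^2/p')^r .$$
Indeed, the first inequality of (A12) gives this at $y=\sqrt{p'}$, the second gives it at $y=q$, and the right side is monotone in $y$. Discard one factor $1/y\le1$. A singleton then contributes $ny/(\nu p')$, and a part of size $k\ge3$ contributes $\{n/(p'y)\}\,y^{3-k}$.

Let $y$ be the point of $[q,\sqrt{p'}]$ nearest to $y_0=\sqrt{\nu/x}$. When $\nu=\infty$, take $y=\sqrt{p'}$; singletons then contribute zero.

- *Singletons.* If $y\le y_0$, the contribution is at most $2\sqrt x$, because $n\le xp\sqrt\nu$. Otherwise $y=q$, and the contribution is $n/(\nu s)\le x$.
- *Larger parts.* If $y\ge y_0$, then $n/(p'y)\le2x^{3/2}$ and $1/y\le\sqrt x$. Otherwise $y=\sqrt{p'}$, and $y^{-3}\le n/(p'y)\le3x$, because $1\le n\le xp^{3/2}$. In both cases the contribution is at most $(3x)^{k/3}$.

This proves (A14).

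*Conclusion.* There are at most $d^d$ partitions. Apply the Cauchy–Schwarz inequality in (A10), and insert (A11), (A13) and (A14) into (A9):
$$1-E|f-u|^2\le\sum_{d=1}^D\frac{b^{-2d}}{d!}\,d^{2d}(Cd)^{2d}(d+1)^{4(d+1)}(2x^{1/3})^d\le\sum_{d=1}^D(C_1D^7x^{1/3})^d,$$
with an absolute constant $C_1$. If $C_1D^7x^{1/3}\le1/2$, the last sum is at most $2C_1D^7x^{1/3}$. Otherwise the theorem is trivial with $C=2C_1$. □
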